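# On the Competitive Ratio of Thompson Sampling on Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Thompson sampling with the Bayes-optimal policy on logistic bandits whose coefficient vectors are unit vectors that can also be played as actions. For this class Dong, Ma and Van Roy (2019) gave a $\tilde O(d\sqrt T)$ regret bound, which is sharp only for the hardest priors. We prove a guarantee for each prior. For every slope and horizon, the Bayesian regret of Thompson sampling is $\tilde O(d^{2/3}(\mathrm{OPT}+d^2))$, where $\mathrm{OPT}$ is the least Bayesian regret of any policy under the same prior. The hidden factor does not depend on the slope, and the exponent $2/3$ is optimal. We also prove a dimension-free comparison: if regret $k\sqrt T$ is achievable at every horizon, then Thompson sampling has regret $\tilde O(k^2\sqrt T)$ after a burn-in polynomial in $k$. The square is optimal too. Both results also hold for linear bandits, where the burn-in terms disappear.

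## 1. Introduction

A logistic bandit answers an action $a\in\mathbb R^d$ with a reward that equals one with probability
$$\phi_\beta(a^\top\theta)=\frac{e^{\beta a^\top\theta}}{1+e^{\beta a^\top\theta}}$$
and zero otherwise. The slope $\beta$ is known, and $\theta$ is drawn from a known prior. The best policy solves a dynamic program over posteriors, which is rarely tractable. Thompson sampling (Thompson, 1933) is the usual substitute. We ask how much the substitution costs.

Most analyses bound the regret under the worst prior. Dong, Ma and Van Roy (2019) singled out the case in which actions and parameters form the same subset of the unit sphere, and gave a $\tilde O(d\sqrt T)$ bound free of $\beta$. Gouverneur et al. (2024) identified gaps in that proof and gave a bound logarithmic in $\beta$. Faury et al. (2020) and Abeille et al. (2021) obtained variance-sensitive bounds for optimistic algorithms. For linear bandits, Abeille et al. (2025) treat curved action sets and Zhu et al. (2026) treat Gaussian priors. None of these bounds says whether Thompson sampling benefits when an arbitrary prior has structure that makes the problem easy.

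In general it does not, because it can ignore informative actions (Russo and Van Roy, 2018; Lattimore and Szepesvári, 2017). Several positive results are known. Russo and Van Roy (2014) transfer analyses of upper-confidence-bound algorithms to Thompson sampling. Sellke and Valiant (2026), settling a conjecture of Guha and Munagala (2014), show that it makes at most twice as many mistakes as any policy when the arms are independent. Kandasamy et al. (2018) compare posterior sampling with optimal experimental designs under structural conditions on the objective. For other algorithms, polynomial comparisons with the minimax sample complexity are known in statistical query learning (Szörényi, 2009; Brukhim et al., 2023) and active logistic regression (Zhou et al., 2025). We know of no earlier result that determines how far Thompson sampling can be from Bayes-optimal regret over all priors in a linear or logistic bandit.

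| Source | Guarantee for Thompson sampling | Notes |
|---|---|---|
| Russo and Van Roy (2014) | $\tilde O(e^\beta d\sqrt T)$ | Worst prior |
| Dong et al. (2019); Gouverneur et al. (2024) | $\tilde O(d\sqrt T)$ | Worst prior, aligned |
| Sellke and Valiant (2026) | Twice the optimal number of mistakes | Each prior, independent arms |
| **This work** | $\tilde O(d^{2/3}(\mathrm{OPT}+d^2))$, optimal ratio | Each prior, aligned |

*Table 1. An instance is aligned if every parameter is a unit vector and a feasible action.*

**Our Contributions.** We show that alignment makes Thompson sampling competitive with every policy, including policies that probe actions it would never play. The competitive ratio is $d^{2/3}$ up to logarithmic factors, uniformly in the slope. In a dimension-free comparison, the coefficient of $\sqrt T$ is at most squared. The main tool is an emulation argument: the data collected by Thompson sampling suffice to simulate any adaptive experiment, at quadratic cost. One construction, based on a shift register, shows that both exponents are optimal.

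**Notations.** We write $\mathbf B_d$ and $\mathbf S_{d-1}$ for the Euclidean unit ball and sphere. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless we say otherwise. The Bernoulli relative entropy satisfies
$$\frac{(p-q)^2}{2\max(1-p,1-q)}\le \mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$
We use Freedman's (1975) inequality in the following form. A centered martingale with increments bounded by $b$ and total conditional variance at most $V$ exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2by))$.

## 2. Problem Settings

An instance consists of compact sets $\mathcal A,\Theta\subseteq\mathbf B_d$, a prior $\rho$ on $\Theta$ and a link $\phi$. A parameter $\theta^*\sim\rho$ is drawn once. In round $t$ the agent chooses $A_t\in\mathcal A$ and observes a Bernoulli reward $R_t$ with mean $\phi(A_t^\top\theta^*)$. The history after round $t$ is $\mathcal H_t$.

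The instance is *aligned* if $\Theta\subseteq\mathcal A\cap\mathbf S_{d-1}$. This includes the case $\mathcal A=\Theta$ of Dong et al. (2019). The optimal action for $\theta$ is then $\theta$ itself, and playing $a$ costs $\ell(a,\theta)=\phi(1)-\phi(a^\top\theta)$. For a policy $\pi$, define
$$\mathrm{Regret}(T;\theta,\pi)=\mathbb E\Big[\sum_{t=1}^T\ell(A_t,\theta)\,\Big|\,\theta^*=\theta\Big].$$
Let $\mathrm{BayesRegret}(T;\rho,\pi)$ be its average over $\rho$, and let $\mathrm{OPT}(T;\rho)=\inf_\pi\mathrm{BayesRegret}(T;\rho,\pi)$. Thompson sampling, $\pi^{\rm TS}$, draws $A_t$ from the posterior of $\theta^*$ given $\mathcal H_{t-1}$.

We treat two links together by writing $\phi(x)=\sigma(\beta x)$ and using a curvature flag $\kappa$.

- *Logistic link:* $\sigma(z)=e^z/(1+e^z)$, with any $\beta>0$ and $\kappa=1$.
- *Linear link:* $\sigma(z)=1/2+z/4$, with $\beta=1$ and $\kappa=0$.

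In both cases, on $[-\beta,\beta]$,
$$\sigma(1-\sigma)\le\sigma'\le\tfrac43\sigma(1-\sigma),\qquad|\sigma''|\le\kappa\sigma',\qquad\sigma'\ge v:=\sigma'(\beta).\tag{1}$$

## 3. Main Results

Our first result compares Thompson sampling with the optimal policy for the same prior and horizon.

**Theorem 1.** *For every aligned logistic instance, every $\beta>0$ and every $T$,*
$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\lesssim d^{2/3}\big(\mathrm{OPT}(T;\rho)+d^2\big)\log^3(edT).$$
*For the linear link, the bound is $O\big(d^{2/3}\,\mathrm{OPT}(T;\rho)\log^2(edT)+1/T\big)$.*

Thus, for each fixed prior on the sphere, the regret of Thompson sampling grows at the Bayes-optimal rate in $T$, up to logarithmic factors. The prior may be discrete, continuous or singular.

**Remark.** Alignment cannot be dropped. Let $\beta=1$, let $\theta^*$ be uniform on $(\sqrt{1-\delta^2},\pm\delta)$, and let $\mathcal A=\{(1/2,\pm\delta^2),(0,1)\}$. Acting optimally for a posterior sample uses only the first two actions. Their mean rewards change by order $\delta^3$ between the two parameters, so the regret at $T\asymp\delta^{-6}$ is of order $\delta^{-3}$. Probing $(0,1)$ first gives regret $O(\delta^{-2}\log(1/\delta))$.

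The second result does not involve the dimension.

**Theorem 2.** *Consider an aligned instance and a measurable function $k:\Theta\to[1,\infty)$. Suppose that for every $n$ some policy $\pi_n$ satisfies $\mathrm{Regret}(n;\theta,\pi_n)\le k(\theta)\sqrt n$ for all $\theta\in\Theta$. Then*
$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\le C_\beta\Big(\mathbb E[k(\theta^*)^2]\sqrt{T\log(eT)}+\kappa\,\mathbb E[k(\theta^*)^{10}]\log(eT)\Big),$$
*where $C_\beta$ depends only on $\beta$. For the linear link the constant is universal and the second term vanishes.*

We have not optimized $C_\beta$, which our proof makes exponential in $\beta$, or the burn-in terms of either theorem. The leading exponents cannot be improved.

**Theorem 3.** *For every sufficiently large $d$, and for either the linear link or the logistic link with $\beta\ge1$, there are a finite aligned instance and a horizon $T$ with $\log T\lesssim\beta+\log d$ such that*
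$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\gtrsim\frac{\beta\,d^{2/3}}{\log^5(\beta d)}\big(\mathrm{OPT}(T;\rho)+d^2\big).\tag{2}$$
*When $\beta=1$, the same instance satisfies the hypothesis of Theorem 2 with a constant $k\asymp d^{1/3}\log d$. Moreover $T\ge k^{20}$, and*
$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\gtrsim k^2\sqrt T/\log^4k .$$

**Remark.** Inequality (2) can also be attained with $\mathcal A=\Theta$. The extra actions in the construction are unit vectors, so they can be added to $\Theta$ with very small prior mass. Both regrets are continuous in the prior.

## 4. Main Devices in the Proofs of Theorems 1 and 2

We first study priors supported on a small ball. There, a policy with low regret gives a cheap experiment for estimating $\theta^*$ (Section 4.1), and Thompson sampling matches every cheap experiment (Section 4.2). Section 4.3 reduces general priors to this case. Appendix B combines these steps.

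### 4.1 Energy

Call a prior $\mu$ *$\Delta$-local* if it is supported within distance $\Delta\in(0,2]$ of a unit vector $c$. Set
$$s=\beta\Delta^2,\qquad h=vs^2,\qquad\zeta=\kappa(1+\beta)s .$$
Here $h$ is the scale of the information in one round of Thompson sampling, and $\zeta$ measures the nonlinearity of the link over the ball. Define
$$u=\frac{\theta^*-c}{\Delta},\qquad\tilde u=\Big(u,-\frac{\|u\|^2}2\Big),\qquad b_a=\Big(\frac{a-c}\Delta,1\Big),\qquad F_a=b_a^\top\tilde u .$$
Since $c^\top(\theta^*-c)=-\|\theta^*-c\|^2/2$, we have
$$\beta a^\top\theta^*=\beta a^\top c+sF_a,\qquad|sF_a|\le\beta\Delta,\qquad\|\tilde u\|^2\le\tfrac54 .$$
Let $\gamma_a=\sigma'(\beta a^\top c)$. The *energy* of an action is
$$\mathcal E(a)=\gamma_as^2\|b_a\|^2\ \ge\ h.$$

Assume for the rest of this subsection that $\zeta\le1/4$, so that $s\le4$ and $\kappa\beta\Delta\le1/2$. Then $\phi(a^\top\theta^*)$, $1-\phi(a^\top\theta^*)$ and $\sigma'(\beta a^\top\theta^*)$ stay within constant factors of their values at $c$. Hence $\bar p(1-\bar p)\asymp\gamma_a$ for every conditional mean $\bar p$ of $\phi(a^\top\theta^*)$.

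If $a$ lies in the support of $\mu$, then also $\|b_a\|^2\le2$ and $\gamma_a\asymp1-\phi(a^\top\theta^*)\asymp v$. For such $a$, Taylor's theorem gives
$$\phi(a^\top\theta^*)=\phi(a^\top c)+\gamma_as\,\big(F_a+O(\zeta)\big).\tag{3}$$

Let $D_t=\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(u\mid\mathcal H_t)$ under Thompson sampling with prior $\mu$. This sequence is nonincreasing and at most one. Since $A_{t+1}$ and $\theta^*$ are conditionally i.i.d.,
$$\mathbb E\,\ell(A_{t+1},\theta^*)\lesssim v\beta\,\mathbb E\|A_{t+1}-\theta^*\|^2=2vsD_t.\tag{4}$$

**Definition.** For $x\ge1$, an *$(x,\varepsilon)$-experiment* is an adaptive procedure that plays a bounded number of actions, has expected total energy at most $x$, and outputs $\hat u$ with $\mathbb E\|\hat u-u\|^2\le\varepsilon$.

The next lemma uses an idea from the lower bound of Rusmevichientong and Tsitsiklis (2010): on a sphere, regret controls the amount of exploration.

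**Lemma 4.** *Suppose a policy has Bayesian regret at most $B$ over $n$ rounds under $\mu$.*

1. *There is an $(x,2sB/(nh))$-experiment with $x\lesssim1+(1+\beta)sB+(n-1)h$.*
2. *If $(1+\beta)sB\le1$, then $D_0\lesssim sB/\min(1,nh)$.*

*Proof.* Fix $\theta$ in the support. Put $\gamma=\sigma'(\beta a^\top\theta)$ and $g=1-a^\top\theta$, so that $\|a-\theta\|^2/2\le g\le2$. By (1), we have $\ell\ge v\beta g$ and $\gamma\le v+\ell$. Also $\ell\ge\gamma(1-e^{-\beta g})\ge\gamma\beta g/(1+2\beta)$. Consequently
$$v\beta\|a-\theta\|^2\le2\ell(a,\theta),\tag{5}$$
$$\mathcal E(a)\lesssim\gamma\beta^2\Delta^2\big(\|a-\theta\|^2+\Delta^2\big)\lesssim(1+\beta)s\,\ell(a,\theta)+h.\tag{6}$$

For part 1, play $n-1$ rounds and estimate $\theta^*$ by the average of $A_1,\dots,A_n$. Inequality (5) bounds the error and (6) bounds the energy.

For part 2, let $B(\theta)$ be the regret under $\theta$ and let $n'=\min(n,\lceil1/h\rceil)$. By Markov's inequality, the set where $(1+\beta)sB(\theta)\le2$ has mass at least $1/2$. Take $\theta$ in this set and any $\theta'$ in the support. The relative entropy between the laws of $(A_1,\dots,A_{n'})$ under $\theta$ and $\theta'$ is at most a constant times the expected energy of $n'-1$ rounds under $\theta$. By (6) this is $O(1)$.

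The Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ and (5) now give $B(\theta)+B(\theta')\gtrsim n'v\beta\|\theta-\theta'\|^2$. Averaging over $\theta$ and $\theta'$ yields $B\gtrsim n'vsD_0=n'hD_0/s$. ∎

Without the assumption $\zeta\le1/4$, all estimates of this subsection remain valid with constants depending on $\beta$, because every log-odds lies in $[-\beta,\beta]$.

### 4.2 Matching an Arbitrary Experiment

The following proposition is the core of the paper. It is proved in Appendix A.

**Proposition 5.** *For each $\varepsilon\in(0,1)$ there are constants $C_\varepsilon$ and $C_{\varepsilon,\beta}$ with the following property. If a $\Delta$-local prior admits an $(x,\varepsilon)$-experiment, then $D_t\le2\varepsilon$ under any one of these conditions:*

- *(a) $th\ge C_\varepsilon d\sqrt x$ and $\zeta\sqrt d\le1/C_\varepsilon$;*
- *(b) $th\ge C_\varepsilon x^2\log(et)$ and $\zeta x\le1/C_\varepsilon$;*
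- *(c) $th\ge C_{\varepsilon,\beta}\,x^4$.*

Part (a) holds because an experiment of energy $x$ collects only $O(\sqrt x)$ nats. Part (b) is the emulation argument. Together they explain the exponent in Theorem 1, since
$$\min(x^2,d\sqrt x)\le d^{2/3}x .$$
Part (c) is used only for the burn-in in Theorem 2.

### 4.3 Localization

Let epoch $j$ consist of rounds $2^j,\dots,2^{j+1}-1$, and let $r_j$ be the expected regret of Thompson sampling in it. In an aligned instance the optimal mean reward is known. The agent can therefore estimate its own regret, which confines $\theta^*$ to a ball.

**Lemma 6.** *Let $t=2^j\le T$ and $L\ge\log(eT)$. The history at the end of epoch $j$ determines an event $\mathcal G$, numbers $U,\Delta\ge0$ and a prior $\mu$ with the following properties.*

1. *On $\mathcal G$, the prior $\mu$ is at most twice the posterior and is supported on a subset of $\Theta$ of diameter $\Delta$. Moreover $tv\beta\Delta^2\lesssim U+\sqrt{vtL}+L$.*
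2. *$\mathbb EU\le r_j+T^{-2}$.*
3. *$r_{j+2}\le\mathbb E[\mathbf 1_{\mathcal G}\,r(\mu)]+O(T^{-2})$, where $r(\mu)$ is the expected regret in rounds $2t+1,\dots,6t$ of Thompson sampling started from $\mu$.*

Epochs in which the ball is still large are handled by a worst-case bound.

**Proposition 7.** *For every aligned logistic instance,*
$$\mathrm{BayesRegret}(t;\rho,\pi^{\rm TS})\lesssim d\sqrt{vt\log(edt)}+d^2\log(edt).$$

Appendix C proves this directly, so we do not rely on the regret theorems of earlier papers.

## 5. Proof of Theorem 3

The construction is a sparse superposition code (cf. Joseph and Barron, 2012) driven by a shift register. Each bit is stored at an address spelled by the preceding bits. A deliberate policy reads the bits in order. Thompson sampling spreads its measurements over all addresses and fails to learn any of them.

**The instance.** Let $H$ be the largest power of two with $1+m+H^3\le d$, where $m=2\log_2H$. Then $H\asymp d^{1/3}$ and $2^m=H^2$. Let $y=(y_{1-m},\dots,y_H)$ be uniform signs. For $1\le l\le H$, the $l$-th *window* is $w_l(y)=(y_{l-m},\dots,y_{l-1})$.

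Choose orthonormal vectors $c$, $f_i$ for $1-m\le i\le0$, and $e_{l,w}$ for $1\le l\le H$ and $w\in\{\pm1\}^m$. With $\Delta=1/(2\beta d^2)$, set
$$z(y)=\frac1H\sum_{i\le0}y_if_i+\frac1{\sqrt H}\sum_{l=1}^Hy_l\,e_{l,w_l(y)},\qquad\theta(y)=\sqrt{1-\Delta^2\|z(y)\|^2}\;c+\Delta z(y).$$
The parameters are the $\theta(y)$. The actions are the parameters together with all $f_i$ and $e_{l,w}$.

The squared norm $\|z\|^2=1+m/H^2$ does not depend on $y$, so
$$1-\theta(y)^\top\theta(y')=\Delta^2\big(\|z\|^2-z(y)^\top z(y')\big).\tag{7}$$
As before let $s=\beta\Delta^2$ and $h=vs^2$. When a parameter is played, both $\sigma'$ and the failure probability are of order $v$. Take $T=\lfloor c_0H^4/(m^3h)\rfloor$ for a small universal constant $c_0$. Then $\log T\lesssim\beta+\log d$.

**Thompson sampling learns no window.** Call a posterior *spread* if it gives mass at most $3/H^2$ to each event $\{w_l(y)=w\}$. Let $\nu$ be the first time at which the posterior is not spread, capped at $T$. Two strings are *neighbors* if they agree outside a single window.

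Fix the true string $y$ and a neighbor $y'$. The vectors $z(y)$ and $z(y')$ differ only on the $f_i$ and at no more than $2m$ levels $l$. Let $\hat y_t$ be the string sampled in round $t$, and put $\delta_t=s\,z(\hat y_t)^\top(z(y)-z(y'))$. Summing over the affected levels,
$$\frac{|\delta_t|}s\le\frac{2m}{H^2}+\frac1H\sum_l\Big(\mathbf 1\{w_l(\hat y_t)=w_l(y)\}+\mathbf 1\{w_l(\hat y_t)=w_l(y')\}\Big).$$
Thus $|\delta_t|\lesssim m/H$. For $t\le\nu$, Cauchy–Schwarz gives $\mathbb E[\delta_t^2\mid\mathcal H_{t-1},y]\lesssim s^2m^2/H^4$.

Consider the log-likelihood ratio of $y'$ to $y$. Its increment in round $t$ is $O(|\delta_t|)$. Given the action, the mean and second moment of this increment are $O(v\delta_t^2)$. Up to time $\nu$, the total drift and conditional variance are therefore $O(Thm^2/H^4)=O(c_0/m)$. For small $c_0$ and large $H$, Freedman's inequality shows that the likelihood ratio at time $\nu$ is at least $1/2$ with probability at least $1-H^{-20}$.

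Call a string *good* if, at time $\nu$, each of its neighbors has at least half its posterior mass. There are at most $H^3$ neighbors, so the true string is good with probability at least $1-H^{-17}$. By Markov's inequality, with probability at least $1-H^{-15}$ the strings that are not good have posterior mass at most $H^{-2}$.

Fix $l$ and $w$. Rewriting the $l$-th window of a good string with $w_l(y)=w$ produces $H^2$ strings, each with at least half its mass. Distinct such strings produce disjoint families. Hence the good strings with $w_l(y)=w$ have total mass at most $2/H^2$.

So with probability at least $1-H^{-15}$ the posterior is spread at time $\nu$, and hence at all times up to $T$. Two independent draws from a spread posterior satisfy $\mathbb E\,z^\top z'\le(m+3)/H^2\le1/2$. By (1) and (7),
$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\gtrsim Tvs\asymp\frac{H^4}{m^3s}.\tag{8}$$

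**A better policy.** Fix $\delta\in(0,1]$. The mean reward of $f_i$ differs from $1/2$ by order $\beta\Delta/H$, with sign $y_i$. The mean reward of $e_{l,w_l(y)}$ differs from $1/2$ by order $\beta\Delta/\sqrt H$, with sign $y_l$.

Read the first $m$ bits by majority votes on the $f_i$. Then read $y_1,y_2,\dots$ in order, each at the address given by the bits already decoded. By Hoeffding's inequality, $O(mH^2\log(H/\delta)/(\beta\Delta)^2)$ rounds suffice to recover $y$ with probability $1-\delta$. Afterwards play the decoded parameter, which costs $O(vs)$ per round if it is wrong. For every parameter and horizon $n$, the regret is
$$O\Big(\frac{mH^2\log(H/\delta)}{\beta s}+\delta nvs\Big).\tag{9}$$
Take $n=T$ and $\delta=1/(\beta H^2)$. Since $1/(\beta s)=4d^4$, we obtain $\mathrm{OPT}(T;\rho)+d^2\lesssim mH^2\log(\beta d)/(\beta s)$. With (8), this proves (2).

Now let $\beta=1$, so that $s\asymp H^{-12}$. At horizon $n$, use either (9) with $\delta=1/n$ or the policy that always plays a fixed parameter. The regret is $O(\min\{ns,\ mH^2\log(Hn)/s\})$. This is $O(mH\sqrt n)$: use the geometric mean of the two terms when $n\le(H/s)^4$, and the second term otherwise.

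So the hypothesis of Theorem 2 holds with $k\asymp mH$. Finally, $T\asymp H^{28}/m^3$ exceeds $k^{20}$, and (8) is of order $\sqrt T\,H^2/m^{3/2}\gtrsim k^2\sqrt T/\log^4k$. ∎

## Appendix A. Proof of Proposition 5

We take $C_\varepsilon\ge4$, so that $\zeta\le1/4$ in parts (a) and (b). In part (c), implied constants may depend on $\beta$.

We begin with an estimate for one observation. Under any posterior, suppose $a$ is played and $R$ is observed. Let $p=\phi(a^\top\theta^*)$, $\bar p=\mathbb Ep$ and $V=\mathrm{Var}(F_a)$. The variable $p$ is an increasing function of $F_a$ with slope of order $\gamma_as$. Hence $\mathrm{Var}(p)\lesssim\gamma_a^2s^2V$ and $\mathrm{Cov}(F_a,p)\gtrsim\gamma_asV$. The information gain $I$ and the expected decrease $\Gamma$ of $\mathrm{tr}\,\mathrm{Cov}(\tilde u)$ therefore satisfy
$$I\le\frac{\mathrm{Var}(p)}{\bar p(1-\bar p)}\lesssim\gamma_as^2V,\qquad\Gamma=\frac{\|\mathrm{Cov}(\tilde u,p)\|^2}{\bar p(1-\bar p)}\ge\frac{\mathrm{Cov}(F_a,p)^2}{\|b_a\|^2\,\bar p(1-\bar p)}\gtrsim\frac{\gamma_as^2V^2}{\|b_a\|^2}.\tag{10}$$
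Along any adaptive procedure, the terms $\Gamma$ have expected sum at most $5/4$.

We also use a centered form of $F_a$. Let $\bar u$ and $\Sigma$ be the posterior mean and covariance of $u$. Expanding $\|u\|^2$ around $\bar u$ gives
$$F_a-\mathbb EF_a=g_a^\top(u-\bar u)+Q,\qquad g_a=\frac{a-c}\Delta-\bar u,\qquad Q=\frac{\mathrm{tr}\,\Sigma-\|u-\bar u\|^2}2.\tag{11}$$
Here $\|g_a\|\lesssim\|b_a\|$. For a Thompson action $A$, the vector $g_A$ is independent of $u$, with mean zero and covariance $\Sigma$.

### A.1 Part (a): Information

Let $Z$ be the transcript of the experiment, run independently of Thompson sampling given $\theta^*$. We use $Z$ as a learning target, in the manner of Dong and Van Roy (2018).

By (10), each step of the experiment gains information $I\lesssim\sqrt{\mathcal E(a)\Gamma}$. The chain rule and Cauchy–Schwarz give $I(\theta^*;Z)\lesssim\sqrt x$. By data processing,
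$$\sum_{i=1}^tI(Z;R_i\mid\mathcal H_{i-1},A_i)=I(Z;\mathcal H_t)\lesssim\sqrt x.\tag{12}$$

Condition on $\mathcal H_{i-1}$. Let $\tilde\delta=\mathbb E[\tilde u\mid Z]-\mathbb E\tilde u$, and let $\delta$ be its first $d$ coordinates. By (3) and the lower bound on $\mathrm{kl}$,
$$h\,\mathbb E(b_{A_i}^\top\tilde\delta)^2\lesssim I(Z;R_i\mid A_i)+h\zeta^2 .$$
The action is independent of $Z$, and $\Sigma':=\mathbb E\delta\delta^\top\preceq\Sigma$. Bounding the second moment over $A_i$ below by the variance,
$$\mathbb E(b_{A_i}^\top\tilde\delta)^2\ge\mathbb E\,\delta^\top\Sigma\delta=\mathrm{tr}(\Sigma\Sigma')\ge\mathrm{tr}(\Sigma'^2)\ge(\mathrm{tr}\,\Sigma')^2/d .$$

Now average over the history. Since $Z$ estimates $u$ with error at most $\varepsilon$, we have $\mathbb E\,\mathrm{tr}\,\Sigma'\ge D_{i-1}-\varepsilon\ge D_t-\varepsilon$. Summing over $i$ and using (12),
$$(D_t-\varepsilon)_+^2\lesssim\frac{d\sqrt x}{th}+d\zeta^2 .$$
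This proves (a). ∎

### A.2 Part (b): Emulation

First truncate the experiment. Stop it before its total energy would exceed $x'=8x/\varepsilon$, and project its output onto $\mathbf B_d$. The squared error never exceeds $4$, so its mean is now at most $3\varepsilon/2$.

It suffices to construct an estimate from $\mathcal H_t$ and independent coins whose joint law with $\theta^*$ is within total variation $\varepsilon/8$ of the truncated experiment's. Such an estimate has error at most $2\varepsilon$, and $D_t$ is the least possible error.

We answer each action of the experiment with a synthetic reward. Drawing a sample from an estimated mean is a familiar device for statistical queries (Feldman et al., 2017). Here the estimate must come from actions that we do not control. The quadratic cost is possible because only its bias needs to be small.

Fix parameters $\tau\in(0,1]$ with $\tau\ge\zeta$ and $\Lambda\ge1$, to be chosen at the end.

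**Step 1: thinning.** Suppose the experiment requests $a$. Let $o_a$ be the less likely reward under the parameter $c$, let $m_a\le1/2$ be its probability, and put $\lambda_a=\min(1,4m_a)\asymp\gamma_a$.

A true reward can be generated in two stages. With probability $1-\lambda_a$, return $1-o_a$. Otherwise return $o_a$ with probability
$$q_a(\theta^*)=\mathbb P(R=o_a\mid\theta^*)/\lambda_a,$$
and $1-o_a$ with the remaining probability. Only the second stage needs to be emulated.

We have $q_a\in[1/8,7/8]$. For the logistic link this holds because $\mathbb P(R=o_a\mid\theta^*)/m_a\in[e^{-1/2},e^{1/2}]$. For the linear link $\lambda_a=1$ and $q_a\in[1/4,3/4]$.

Put $\omega=s\|b_a\|$, so that $\lambda_a\omega^2\asymp\mathcal E(a)$. Since $\kappa(sF_a)^2\lesssim\kappa\beta\Delta\,\omega\le\sqrt\zeta\,\omega$, Taylor's theorem gives
$$q_a(\theta^*)=q_a(c)+\alpha F_a+O(\sqrt\zeta\,\omega),\qquad\alpha=\pm\gamma_as/\lambda_a,\qquad|\alpha|\lesssim s.\tag{13}$$

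**Step 2: a nearly unbiased estimate of $F_a$.** When the second stage is reached, use the next $N=\lceil\Lambda\omega^2/(\tau h)\rceil$ rounds of Thompson sampling. Since $\omega^2/h=\|b_a\|^2/v\ge1$, we have $vN\asymp\Lambda\|b_a\|^2/\tau$.

The emulation does not affect Thompson sampling, and it uses only past observations and independent coins. So the posterior in round $i$, given everything so far, is still the posterior given $\mathcal H_{i-1}$. With the notation of (11) for that posterior, define
$$w_i=1+g_a^\top(\Sigma+\tau I)^{-1}g_{A_i},\qquad\hat F_i=\mathbb E[F_a\mid\mathcal H_{i-1}]+w_i\,\frac{R_i-\mathbb E[R_i\mid\mathcal H_{i-1},A_i]}{\gamma_{A_i}s}.$$
Conditionally on the past, $\mathbb Ew_i=1$ and $\mathbb E[w_ig_{A_i}]=\Sigma(\Sigma+\tau I)^{-1}g_a$. Since $\Sigma(\Sigma+\tau I)^{-2}\preceq I/(4\tau)$, we also have
$$\mathbb Ew_i^2\lesssim\|b_a\|^2/\tau,\qquad|w_i|\lesssim\|b_a\|/\tau.\tag{14}$$

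Applying (3) and (11) to $A_i$ gives
$$\mathbb E[\hat F_i\mid\text{past},\theta^*]=\mathbb E[F_a\mid\mathcal H_{i-1}]+g_a^\top(\Sigma+\tau I)^{-1}\Sigma(u-\bar u)+Q+O(\zeta\,\mathbb E|w_i|).$$
By (11) applied to $a$, this equals $F_a+\xi_i$, where
$$\xi_i=-\tau\,g_a^\top(\Sigma+\tau I)^{-1}(u-\bar u)+O\big(\zeta\|b_a\|/\sqrt\tau\big).$$
The vector $u$ has the same covariance $\Sigma$ as $g_{A_i}$, so directions that are rarely measured also have little uncertainty. Explicitly,
$$\mathbb E[\xi_i^2\mid\text{past}]\lesssim\tau^2g_a^\top\Sigma(\Sigma+\tau I)^{-2}g_a+\zeta^2\|b_a\|^2/\tau\lesssim\tau\|b_a\|^2.\tag{15}$$

**Step 3: the synthetic reward.** Let $\hat q=q_a(c)+\frac\alpha N\sum_i\hat F_i$, and let $[\hat q]$ be its projection onto $[0,1]$. Return $o_a$ with probability $[\hat q]$. In this step, expectations are conditional on the past at the start of the block.

Write $\hat q=q_a(\theta^*)+\mathcal B+\mathcal M$, where $\mathcal M=\frac\alpha N\sum_i(\hat F_i-F_a-\xi_i)$. By (13) and (15), $\mathbb E\mathcal B^2\lesssim\tau\omega^2$.

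Given $\theta^*$, the sum $\mathcal M$ is a centered martingale. The numerator $R_i-\mathbb E[R_i\mid\mathcal H_{i-1},A_i]$ has second moment $O(v)$ given $A_i$ and $\theta^*$. By (14), the increments of $\mathcal M$ are $O(\|b_a\|/(\tau vN))$ and its total conditional variance is $O(\|b_a\|^2/(\tau vN))$. Both are $O(1/\Lambda)$. Integrating Freedman's inequality gives
$$\mathbb E[(|\mathcal M|-1/8)_+\mid\theta^*]\lesssim e^{-c_1\Lambda}$$
for a universal $c_1>0$.

Because $q_a\in[1/8,7/8]$, we have $|[\hat q]-\hat q|\le|\mathcal B|+(|\mathcal M|-1/8)_+$. Using $\mathbb E[\mathcal M\mid\theta^*]=0$ and the upper bound on $\mathrm{kl}$, we conclude that
$$\mathbb E\,\mathrm{kl}\big(\mathbb E[\,[\hat q]\mid\theta^*],\,q_a(\theta^*)\big)\lesssim\tau\omega^2+e^{-c_1\Lambda}.\tag{16}$$

**Step 4: summing up.** Let Thompson sampling run for as long as the emulation needs. Each action has energy at least $h$, so there are at most $x'/h\le t$ requests.

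Apply the chain rule to the transcript of the experiment, including the thinning coins. By convexity of $\mathrm{kl}$, conditioning additionally on the Thompson history can only increase each term. A request reaches the second stage with probability $\lambda_a$. So (16) bounds the relative entropy of the emulated law of $(\theta^*,\text{transcript})$ with respect to the true law by
$$O(\tau x'+te^{-c_1\Lambda}).$$
The expected number of Thompson rounds used is $\mathbb E\sum\lambda_aN\lesssim\Lambda x'/(\tau h)$.

Choose $\tau$ to be a small universal multiple of $\varepsilon^2/x'$, and $\Lambda$ a large universal multiple of $\log(et/\varepsilon)$. Pinsker's inequality bounds the total variation by $\varepsilon/16$. For large $C_\varepsilon$, condition (b) ensures $\zeta\le\tau$. By Markov's inequality it also ensures that more than $t$ rounds are needed with probability at most $\varepsilon/16$. Outputting zero in that event completes the construction. ∎

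### A.3 Part (c): Arbitrary Curvature

This is a statistical-query argument in the style of Szörényi (2009). For the posterior given $\mathcal H_i$, let $W_i=\mathrm{tr}(\Sigma^2)+\mathbb E[Q^2\mid\mathcal H_i]$, which is $O(1)$.

By (11), $W_i$ is the average of $\mathrm{Var}(F_a\mid\mathcal H_i)$ over the Thompson action $a$. Thus (10) gives $h\sum_{i<t}\mathbb EW_i^2\lesssim1$, and some $i<t$ has $\mathbb E\sqrt{W_i}\lesssim(th)^{-1/4}$. Equation (11) also gives $\mathrm{Var}(F_a\mid\mathcal H_i)\lesssim\|b_a\|^2\sqrt{W_i}$ for every $a\in\mathcal A$.

Run the truncated experiment of A.2, answering each request $a$ with a coin of mean $\mathbb E[\phi(a^\top\theta^*)\mid\mathcal H_i]$. In this emulation the requests are independent of $\theta^*$ given $\mathcal H_i$. Each request therefore contributes $O(\mathcal E(a)\sqrt{W_i})$ to the relative entropy of the emulated law with respect to the true law. The total is $O(x'(th)^{-1/4})$. For large $C_{\varepsilon,\beta}$, the total variation is at most $\varepsilon/8$. Hence $D_t\le D_i\le2\varepsilon$. ∎

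## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Lemma 6

Summing over epoch $j$, let $\ell_j(\theta)=\sum_i\ell(A_i,\theta)$ and $\hat\ell=\sum_i(\phi(1)-R_i)$. The difference $\hat\ell-\ell_j(\theta^*)$ is a martingale with increments bounded by one. By (1), its total conditional variance is at most $vt+\ell_j(\theta^*)$.

For fixed $\lambda\in(0,1]$, the standard exponential supermartingale shows that, with probability at least $1-2e^{-5L}\ge1-T^{-5}$,
$$|\hat\ell-\ell_j(\theta^*)|\le\lambda\big(vt+\ell_j(\theta^*)\big)+5L/\lambda .$$
Take $\lambda=\min(1/2,\sqrt{5L/(vt)})$ and $\varrho=2\sqrt{5vtL}+10L$. With probability at least $1-T^{-5}$, the parameter lies in the compact set
$$G=\{\theta\in\Theta:\ |\hat\ell-\ell_j(\theta)|\le\ell_j(\theta)/2+\varrho\}.$$
Let $U=\min_G\ell_j$ and let $\Delta$ be the diameter of $G$, both zero if $G$ is empty. Let $p$ be the posterior mass outside $G$, so that $\mathbb Ep\le T^{-5}$. Let $\mathcal G=\{p\le1/2\}$, and on this event let $\mu$ be the posterior conditioned on $G$.

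Every $\theta\in G$ has $\ell_j(\theta)\le3U+4\varrho$. By (5), $tv\beta\|\theta-\theta'\|^2\le4(\ell_j(\theta)+\ell_j(\theta'))$. This proves part 1. Part 2 holds because $U\le\ell_j(\theta^*)$ when $\theta^*\in G$, and $U\le t$ always.

Part 3 is a prior-sensitivity estimate of the kind studied by Simchowitz et al. (2021). Condition on a history in $\mathcal G$. Each of the next $6t$ actions has the same law as $\theta^*$. So $\theta^*$ and all these actions lie in $G$ except with probability $(6t+1)p$.

Restricted to that event, the law of the trajectory is dominated by the law of Thompson sampling started from $\mu$. Indeed, conditioning on $G$ only increases the prior and every later posterior on subsets of $G$. The exceptional trajectories, together with the histories outside $\mathcal G$, contribute $O(t^2\,\mathbb Ep)=O(T^{-2})$ to $r_{j+2}$. ∎

### B.2 The Contraction Step

Fix an epoch with $t=2^j\le T$ and a history in $\mathcal G$. If $\Delta=0$, then $r(\mu)=0$. Otherwise $\mu$ is $\Delta$-local. Put
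$$M=tvs,\qquad S=th,\qquad\text{so that}\qquad M=S/s=\sqrt{Svt}.$$
By (4) and Lemma 6,
$$r(\mu)\le C_0MD_t,\qquad M\le C_1\big(U+\sqrt{vtL}+L\big).\tag{17}$$
Fix $\varepsilon=1/(8C_0C_1)$, where $C_0,C_1\ge1$, and then a sufficiently large constant $C'$.

If $S>C'L$, then $\sqrt{vtL}\le M/\sqrt{C'}$ and $L\le sM/C'$. It follows that $M\le2C_1U$. Therefore
$$S>C'L\ \text{ and }\ D_t\le2\varepsilon\quad\Longrightarrow\quad r(\mu)\le U/2.\tag{18}$$
These constants are universal when $\zeta\le1/4$. In general they depend only on $\beta$.

### B.3 Proof of Theorem 1

Let $L=\log(edT)$ and $K=(1+\beta)d^{2/3}L$. For the logistic link with $\beta>\log T$, we have $vT\le1$, and Proposition 7 already proves the theorem. So in the logistic case we may assume $1+\beta\le L$.

Fix any policy $\pi$ and let $B=\mathrm{BayesRegret}(T;\mu,\pi)$. Since $\mu$ is at most twice the posterior, and the posterior averages to $\rho$,
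$$\mathbb E[\mathbf 1_{\mathcal G}B]\le2\,\mathrm{BayesRegret}(T;\rho,\pi).$$

**Small balls.** Suppose $\zeta\le1/(C'd^{2/3})$. We claim that
$$r(\mu)\le U/2+O(KB).\tag{19}$$
Put $y=sB$. There are three cases.

*Case 1: $S\le C'Ky$.* Then $M\le C'KB$, and (17) gives the claim.

*Case 2: $C'Ky<S\le C'L$.* Then $(1+\beta)y\le1$. Part 2 of Lemma 4, with $n=t$, gives $MD_t\le MD_0\lesssim B\max(1,S)\lesssim LB$.

*Case 3: $S>C'\max(L,Ky)$.* Let $n=\max(1,\lceil2y/(\varepsilon h)\rceil)$, which is at most $t$. Part 1 of Lemma 4 supplies an $(x,\varepsilon)$-experiment with $x=C_2\max(1,(1+\beta)y)$, where $C_2$ does not depend on $C'$.

If $(1+\beta)y\le1$, then $x=C_2$ and Proposition 5(b) applies. Otherwise
$$S\ge(C'/C_2)\,x\,d^{2/3}L .$$
If $x\le d^{2/3}$, this is at least $(C'/C_2)x^2L$, and $\zeta x\le1/C'$, so part (b) applies. If $x>d^{2/3}$, it is at least $(C'/C_2)d\sqrt x$, so part (a) applies. In each situation $D_t\le2\varepsilon$, and (18) proves (19).

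**Large balls.** The event $\zeta>1/(C'd^{2/3})$ can occur only for the logistic link. If $vt\le d^2L$, Proposition 7 gives $r(\mu)\lesssim d^2L$.

Otherwise it gives $r(\mu)\lesssim d\sqrt{vtL}$ and $r_j\lesssim d\sqrt{vtL}$. By Lemma 6, $\mathbb E[\mathbf 1_{\mathcal G}M]\lesssim d\sqrt{vtL}$ as well. On the event in question, $M\gtrsim vt/((1+\beta)d^{2/3})$. Markov's inequality bounds its probability by $O((1+\beta)d^{5/3}\sqrt{L/(vt)})$. In both cases, large balls contribute $O(Kd^2)$ to $\mathbb E[\mathbf 1_{\mathcal G}r(\mu)]$.

**Summing over epochs.** Combine these bounds with Lemma 6 and take the infimum over $\pi$:
$$r_{j+2}\le\tfrac12r_j+O\Big(K\big(\mathrm{OPT}(T;\rho)+\kappa d^2\big)+T^{-2}\Big).$$
Summing over the $O(\log(eT))$ epochs gives
$$\mathrm{BayesRegret}(T;\rho,\pi^{\rm TS})\lesssim r_0+r_1+KL\big(\mathrm{OPT}(T;\rho)+\kappa d^2\big)+1/T .$$
For the logistic link, $r_0+r_1\le3$ and $KL\le d^{2/3}L^3$. For the linear link, $KL=2d^{2/3}L^2$. In that case each round of Thompson sampling costs at most $\mathrm{tr}\,\mathrm{Cov}(\theta^*)/4$, which is at most $2\,\mathrm{OPT}(1;\rho)$ by (5). ∎

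### B.4 Proof of Theorem 2

Constants here may depend on $\beta$, and $L=\log(eT)$. Let $k_\mu=\int k\,d\mu$. Apply part 1 of Lemma 4 to $\pi_n$, with
$$n=\big\lceil4k_\mu^2s^2/(\varepsilon h)^2\big\rceil,\qquad B=k_\mu\sqrt n .$$
Since $h=vs^2$, this gives an $(x,\varepsilon)$-experiment with $x\lesssim k_\mu^2$. Again there are three cases.

- If $S\le C'x^2L$, then $r(\mu)\lesssim M=\sqrt{Svt}\lesssim x\sqrt{tL}$.
- If $S>C'x^2L$, and either $\zeta x\le1/C'$ or $S>C'x^4$, then Proposition 5(b) or (c) applies. By (18), $r(\mu)\le U/2$.
- In the remaining case $\kappa=1$, $s\gtrsim1/x$ and $S\lesssim x^4$. Then $r(\mu)\lesssim S/s\lesssim x^5$.

By Jensen's inequality and Lemma 6, $\mathbb E[\mathbf 1_{\mathcal G}k_\mu^q]\le2\,\mathbb E[k(\theta^*)^q]$ for $q\ge1$. Hence
$$r_{j+2}\le\tfrac12r_j+O\Big(\mathbb E[k(\theta^*)^2]\sqrt{2^jL}+\kappa\,\mathbb E[k(\theta^*)^{10}]\Big).$$
Summing over $j$ proves the theorem. ∎

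## Appendix C. Proof of Proposition 7

We follow the strategy of Dong et al. (2019), splitting the actions according to how poorly they perform on average. We use the following inequality of Russo and Van Roy (2016), in the form given by Dong et al. (2019, Appendix B.1). If $P,P'$ are bounded random vectors in $\mathbb R^n$, and $P''$ is a copy of $P'$ independent of $P$, then
$$(\mathbb E\,P^\top P')^2\le n\,\mathbb E(P^\top P'')^2.\tag{20}$$

Let $\delta=1/(4dt)$. Partition the sphere into at most $(3/\delta)^d$ cells, each within distance $\delta$ of a representative unit vector. Fix a round and condition on the history. Let $X$ and $Y$ be the representatives of the action and of $\theta^*$. They are i.i.d. Moreover $\mathbb P(R=1\mid X,Y)=\phi(\xi)$ for a symmetric function $\xi=\xi(X,Y)\in[-1,1]$ with $|\xi-X^\top Y|\le2\delta$.

Let $f=\arcsin(2\phi-1)$ and $\psi=f/f(1)$. Since $f'=\beta\sqrt{\phi(1-\phi)}$, the function $\psi$ is odd, increasing and concave on $[0,1]$. Put $\bar\psi=\mathbb E[\psi(\xi)\mid X]$ and $V=\mathbb E\,\mathrm{Var}(\psi(\xi)\mid X)$. We claim that
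$$(1-\mathbb E\bar\psi)^2\lesssim d\,(V+\delta^2).\tag{21}$$
Let $E$ be the event $\{\bar\psi\ge-1/2\}$, which depends only on $X$.

*On $E$.* Let $g=\psi^{-1}(\bar\psi)$ and $w=(1-\psi(|g|))/(1-|g|)\le1$, with $w=0$ if $g=1$. For all $z\in[-1,1]$,
$$|\psi(z)-\psi(g)|\ge w|z-g|.$$
This follows from concavity when $z$ and $g$ have the same sign, and from $|\psi(z)|\ge|z|$ otherwise. Also $w(1-g)\ge(1-\bar\psi)/3$. Indeed, the left side equals $1-\bar\psi$ when $g\ge0$, and is at least $1/2$ when $g<0$. Applying (20) with $P=\mathbf 1_E\,w\,(X,-g)$ and $P'=(X,1)$ gives
$$\big(\mathbb E[\mathbf 1_E(1-\bar\psi)]\big)^2\lesssim d\,\mathbb E\big[\mathbf 1_Ew^2(X^\top Y-g)^2\big]\lesssim d\,(V+\delta^2).$$

*Off $E$.* The inner product $z$ of two i.i.d. unit vectors satisfies $\mathbb Ez\ge0$ and $\mathbb Ez^2\ge1/d$. Taking expectations in $(z+1)(z-2\delta)\le2\cdot\mathbf 1\{z>2\delta\}$ gives $\mathbb P(z>2\delta)\ge1/(4d)$.

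Apply this to the law of $X$ conditioned on $E^c$. When $E$ fails and $X^\top Y>2\delta$, we have $\psi(\xi)-\bar\psi>1/2$. Hence $V\ge\mathbb P(E^c)^2/(16d)$. Since $1-\bar\psi\le2$, this completes the proof of (21).

Now let $\chi=f(1)-f(\xi)\ge0$. By symmetry of $\xi$ and Jensen's inequality,
$$\mathrm{Var}\,\mathbb E[\chi\mid X]=\mathrm{Var}\,\mathbb E[\chi\mid Y]\le\mathbb E\,\mathrm{Var}(\chi\mid X).$$
Together with (21), this gives
$$\mathbb E\chi^2\le2\,\mathbb E\,\mathrm{Var}(\chi\mid X)+(\mathbb E\chi)^2\lesssim d\,\big(\mathbb E\,\mathrm{Var}(\chi\mid X)+\delta^2\big).$$

The Bernoulli laws with means $\phi(z)$ and $\phi(z')$ have Hellinger affinity $\cos((f(z)-f(z'))/2)$. Their relative entropy is therefore at least $(f(z)-f(z'))^2/4$. It follows that
$$\mathbb E\,\mathrm{Var}(\chi\mid X)\le4I(Y;R\mid X)\le4I(Y;A,R).$$
Over $t$ rounds these information gains have expected sum at most the entropy of $Y$, which is at most $d\log(3/\delta)$. Thus $\sum_{i\le t}\mathbb E\chi_i^2\lesssim d^2\log(edt)$.

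Finally, $\phi=(1+\sin f)/2$ and $\cos f(1)=2\sqrt v$, so $\phi(1)-\phi(\xi)\le\sqrt v\,\chi+\chi^2/4$. Summing over the rounds and applying Cauchy–Schwarz proves the proposition. ∎
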